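# Exact Minimax Scaling Laws for Random and Learned Embeddings in a Bigram Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Enoch and Dohmatob derived scaling laws for a linear bigram model with Zipfian tokens and a random embedding of width $N$. We determine how far any other embedding can improve on these laws in the worst case. Without data, it can save two dimensions and no more. For every frequency profile, a Gaussian embedding of width $N+2$ is as good as any data-independent embedding of width $N$, up to a factor $1+O(1/d)$ at vocabulary size $d$. This fails with $N+1$ in place of $N+2$. For embeddings learned by an arbitrary algorithm from $m$ word pairs, we find the exact minimax law for every Zipf exponent $\alpha>0$. It depends on $m$ through $\tau=mp_N$, the expected count of the $N$th most frequent word. It equals the Gaussian law at $\tau=0$ and approaches the law of a fully informed designer as $\tau\to\infty$. Both results follow from two non-asymptotic inequalities, which also locate the error of the Gaussian randomized SVD, for every matrix, to within one unit of sketch size.

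## 1 Introduction

Solvable models of scaling often represent limited capacity by a fixed random embedding. Enoch and Dohmatob (2026) do so for next-token prediction. With vocabulary size $d$, token frequencies $p_a$, sample size $n$, width $N$ and collision probability $A$, they obtain the regret law
$$
r\simeq AN\nu+(1-A)\frac{d-N}{n},\qquad\text{where}\quad \sum_{a=1}^d\frac{p_a}{p_a+\nu}=N. \tag{1}
$$
They name learned embeddings as a direction for future work.

A law obtained in this way combines two costs: the embedding is narrow, and it was chosen at random. Could a better design, such as a tight frame or a hashing scheme, lower the constants in (1)? If the embedding is learned, how much text is needed before it beats a random one, and how much does it gain? We answer these questions in the minimax sense, over the class of languages for which (1) was derived.

### 1.1 Contributions

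**– Design saves at most two dimensions.** We prove a lower bound for all data-independent embeddings, at every width, sample size and frequency profile. A Gaussian embedding with two more columns meets it, and one more column is not enough (Theorem 2). Hence (1), with its constants, is a minimax law (Corollary 3).

**– An exact law for learned embeddings.** We compute the minimax regret over all algorithms that learn the embedding from $m$ pairs (Theorem 4). The transition occurs at $m\asymp1/p_N$. An asymptotically optimal algorithm groups words by their counts and gives each group its own block of coordinates.

**– A non-asymptotic form of the fixed point.** For any weights, the Gaussian bias at width $N$ lies between the values of the fixed-point formula at $N+1$ and at $N-1$ (Proposition 1).

### 1.2 Related work

**Zipfian scaling laws.** Hutter (2021) studies scaling in sample size, Kunstner and Bach (2025) in optimization time, and Cabannes et al. (2024) in the size of an associative memory. Our model comes from Enoch and Dohmatob (2026), as does the reduction of regret to leverage scores. They treat embeddings with iid entries, and they do not quantify the remainder in their random matrix approximation.

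**Sketching.** The bias in (1) is the error of a randomized SVD of a diagonal matrix. The standard Gaussian bound is due to Halko et al. (2011). Epperly and Webber (2026) sharpen it and prove that rotation-invariant sketches are minimax optimal. Their adversary may rotate the input. Ours can only relabel words, which is a much weaker power, and against it the Gaussian embedding is not exactly optimal. Their bounds concern the worst spectrum, and they report an unexplained constant-factor gap for polynomial decay. Fixed-point approximations for a given spectrum appear in Dereziński et al. (2020) and Dereziński and Rebrova (2022). The two-sided estimates there require stable rank larger than the sketch size. For Zipf weights with $\alpha\ge1$, the stable rank is only $O(\log d)$.

**Frames and multiuser communication.** Haikin et al. (2021) study which frames perform best under random erasures. Leave-one-out formulas, combined with the fact that leverage scores sum to at most $N$, are classical in multiuser detection (Tse and Hanly, 1999; Viswanath et al., 1999). Our lower bound starts from these two facts. Our upper bound integrates by parts, in the tradition of Stein and Haff (Haff, 1979).

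**Grouping by frequency.** Ginart et al. (2019) assign different embedding dimensions to blocks of different popularity. Treating symbols with equal counts alike is central to competitive distribution estimation (Orlitsky and Suresh, 2015).

## 2 Theoretical Setup

Fix $d\ge2$, a probability vector $p_1\ge\dots\ge p_d>0$ called the *profile*, and $A\in[1/d,1]$. The *Zipf profile* is $p_a=a^{-\alpha}/H_{d,\alpha}$, where $H_{d,\alpha}=\sum_{a\le d}a^{-\alpha}$.

**Assumption 1.** A *language* consists of a permutation $\sigma$ of $[d]$ and a row-stochastic $d\times d$ matrix $\Pi$.

(i) **Marginals.** The first word of a pair equals $i$ with probability $p_{\sigma(i)}$.

(ii) **Transitions.** Given the first word $i$, the second has law $\Pi_i$, and $\sum_j\Pi_{ij}^2=A$ for all $i$.

For the Zipf profile this is the assumption of Enoch and Dohmatob. We have only made the ranking $\sigma$ explicit, since a Gaussian embedding does not use it but other embeddings might.

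### 2.1 The Bottlenecked Model

Let $X,Y\in\{0,1\}^{n\times d}$ be the one-hot encodings of $n$ independent pairs, and let $L_n(W)=n^{-1}\|XW-Y\|_F^2$. The regret of an embedding $\Omega\in\mathbb R^{d\times N}$ is
$$
R_n(\Omega)=\min_{\Theta\in\mathbb R^{N\times d}}L_n(\Omega\Theta)-\min_{W\in\mathbb R^{d\times d}}L_n(W).
$$
This is the unnormalized regret, which is the quantity that (1) describes. The value $n=\infty$ denotes the population loss. We write $r^{\rm G}_n(N)$ for the expected regret when $\Omega$ has iid centered Gaussian entries. It is the same for all languages (Appendix A.2).

### 2.2 Embedding Rules

An *embedding rule* receives $m$ independent *pilot* pairs, independent of $(X,Y)$, and returns $\Omega$. It may be randomized, it has unlimited computing power, and it knows $p$ and $A$. The minimax regret is
$$
r^*_{n,m}(N)=\inf_{\text{rules}}\ \sup_{\text{languages}}\ \mathbb E\,R_n(\Omega).
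$$
The case $m=0$ covers all data-independent embeddings. The case $m>0$ covers all ways of pretraining an embedding and then freezing it.

## 3 Main Results

### 3.1 Two-Sided Bias–Variance Bounds

For weights $u\in[0,\infty)^d$, let $P_u$ be the orthogonal projection onto the column space of $\operatorname{diag}(u)^{1/2}\Omega$. Define the leverage scores and the bias by
$$
h_i(u)=(P_u)_{ii},\qquad T(u,\Omega)=\sum_i u_i\,(1-h_i(u)).
$$
Let $\mathcal P$ be a partition of $[d]$ into $K$ *tiers*, and let $k(i)$ be the tier of $i$. For $x\ge0$, put
$$
B_{\mathcal P}(u;x)=\min_{\nu\in[0,\infty]^K}\Big\{\sum_i u_i(1-\theta_i)\ :\ \theta_i=\frac{u_i}{u_i+\nu_{k(i)}},\ \ \sum_i\theta_i\le x\Big\}. \tag{2}
$$
Sums of this kind always run over the positive weights only.

With a single tier we write $B(u;x)$. Suppose $u$ has $S$ positive entries. Then $B(u;0)=\sum_iu_i$, $B(u;x)=0$ for $x\ge S$, and
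$$
B(u;x)=x\,\nu(x),\qquad\text{where}\quad\sum_i\frac{u_i}{u_i+\nu(x)}=x\qquad(0<x<S).
$$
Thus the first term of (1) is $A\,B(p;N)$.

**Proposition 1.** *Let $u\in[0,\infty)^d$ and $N\ge1$.*

*(i) Let $\Omega$ be any $d\times N$ matrix. Let $U$ be obtained by shuffling the entries of $u$ uniformly and independently within each of the $K$ tiers of $\mathcal P$. Then*
$$
\boxed{\ \mathbb E\,T(U,\Omega)\ge B_{\mathcal P}(u;N+K).\ }
$$
*(ii) If $\Omega$ is Gaussian, then*
$$
\boxed{\ B(u;N+1)\le\mathbb E\,T(u,\Omega)\le B(u;N-1).\ }
$$

By rotation invariance, (ii) bounds the expected squared Frobenius error of the randomized SVD with $N$ Gaussian test vectors, for any matrix with squared singular values $u_1\ge u_2\ge\cdots$. It implies the bound $\frac{N-1}{N-1-q}\sum_{i>q}u_i$ of Halko et al. for all $q<N-1$, because $x\le q+\sum_{i>q}u_i/\nu(x)$. For power-law spectra with $N/d$ bounded away from $1$, the two sides of (ii) agree up to a factor $1+O(1/N)$ (Appendix A.3).

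Now let $\hat p$ be the empirical frequencies of the $n$ first words, and let $S$ be the number of distinct ones. Set
$$
b(x)=\mathbb E\,B(\hat p;x),\qquad v(N)=(1-A)\frac{\mathbb E(S-N)_+}{n},\qquad A_d=\frac{Ad-1}{d-1}\in\Big[A-\frac1d,\,A\Big].
$$
For $n=\infty$, read $\hat p=p$ and $v=0$.

**Theorem 2.** *For every profile, every $n\le\infty$ and every $N\ge1$,*
$$
A_d\,b(N+1)+v(N)\ \le\ r^*_{n,0}(N)\ \le\ r^{\rm G}_n(N)\ \le\ A\,b(N-1)+v(N).
$$
*In particular,*
$$
\boxed{\ r^*_{n,0}(N)\ \ge\ \frac{A_d}{A}\;r^{\rm G}_n(N+2).\ }
$$
*The shift by two is optimal. For every $N$ and every $d>N^2+N$, there is a profile with $r^*_{\infty,0}(N)<r^{\rm G}_\infty(N+1)$ for all $A$. This includes $A=1$, where $A_d/A=1$.*

### 3.2 Sketch of Proof of Proposition 1

Every leverage score has the form $u_i/(u_i+\nu_i)$, where $\nu_i$ depends only on the other weights. If the law of $\nu_i$ did not depend on the weight placed at $i$, the lower bound would follow from $\sum_ih_i\le N$ and the convexity of $B(u;\cdot)$. Under shuffling, this law does depend on the weight. We compare each weight with the largest one in its tier by exchanging the two, and show that the dependence is worth at most one dimension per tier.

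For the upper bound, we integrate by parts over the rotation group. With a suitable test function, $B(u;N-1)-\mathbb E\,T$ becomes the expectation of two nonnegative terms; see (6). Appendix A.1 gives both proofs.

### 3.3 Explicit Scaling Laws

From now on the profile is Zipf, and $\alpha>0$ and $A\in(0,1]$ are fixed. We let $d,N\to\infty$ with $d/N\to\ell\in(1,\infty]$.

**Corollary 3.** *If $np_d\to\infty$, then $r^*_{n,0}(N)$ and $r^{\rm G}_n(N)$ are both asymptotic to the right-hand side of (1).*

The condition $np_d\to\infty$ is the sample-size condition of Enoch and Dohmatob. So in the regimes they treat, no data-independent embedding improves even the leading constant.

We turn to learned embeddings. For $\tau\in[0,\infty)$ and $s>0$, let
$$
w_c(s)=\mathbb P\big(\mathrm{Poisson}(\tau s^{-\alpha})=c\big),\qquad c=0,1,2,\dots
$$
A *design* is a sequence $(\nu_c)_{c\ge0}$ in $[0,\infty]$. To it we associate
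$$
\theta(s)=\sum_{c\ge0}\frac{w_c(s)}{1+\nu_cs^\alpha},\qquad
J=\int_0^1s^{-\alpha}(1-\theta(s))\,ds-\int_1^\ell s^{-\alpha}\theta(s)\,ds .
$$
Here $\theta(s)$ represents the mean leverage of the word of rank $sN$. A design is *feasible* if $\int_0^\ell\theta\le1$. Let $\Psi(\tau)$ be the infimum of $J$ over feasible designs, and set $\Psi(\infty)=0$.

**Theorem 4.** *Suppose $N/\log d\to\infty$ and $mp_N\to\tau\in[0,\infty]$. Then*
$$
\boxed{\ \frac{r^*_{\infty,m}(N)-A\sum_{a>N}p_a}{A\,Np_N}\ \longrightarrow\ \Psi(\tau).\ } \tag{3}
$$
*With $r^{\rm G}_\infty(N)$ in place of $r^*_{\infty,m}(N)$, the limit is $\Psi(0)$. Moreover,*
$$
0<\Psi(\tau)<\Psi(0)\quad\text{for }0<\tau<\infty,\qquad\qquad \Psi(\tau)\sim\frac1{2\alpha\tau}\quad\text{as }\tau\to\infty. \tag{4}
$$
*For sublinear width ($\ell=\infty$), this reads as follows.*

- ***(i) Sub-critical exponent.*** *If $\alpha<1$, then $\Psi(0)=1/(1-\alpha)$ and*
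$$r^*_{\infty,m}(N)=A-A\,(N/d)^{1-\alpha}\big(1-(1-\alpha)\Psi(\tau)+o(1)\big).$$
- ***(ii) Critical exponent.*** *If $\alpha=1$, then $\Psi(0)=\infty$ and, for $\tau>0$,*
$$r^*_{\infty,m}(N)=\frac{A}{H_{d,1}}\big(\log(d/N)+\Psi(\tau)+o(1)\big).$$
- ***(iii) Super-critical exponent.*** *If $\alpha>1$, then $\Psi(0)=\big(\frac{\pi}{\alpha\sin(\pi/\alpha)}\big)^\alpha-\frac1{\alpha-1}$ and*
$$r^*_{\infty,m}(N)\sim\frac{A}{\zeta(\alpha)}\Big(\frac1{\alpha-1}+\Psi(\tau)\Big)N^{1-\alpha}.$$

The term $A\sum_{a>N}p_a$ is the regret of a designer who knows the ranking and gives each of the top $N$ words its own coordinate. By (4), when $\tau$ is large the extra cost of learning the embedding is about $AN/(2\alpha m)$.

For $\alpha>1$, learning cannot change the exponent of the minimax law. At $\alpha=2$, for example, unlimited pretraining divides the regret by $\pi^2/4$, while $o(N^2)$ pilot pairs gain nothing to leading order.

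### 3.4 A Canonical Scaling for the Pilot Sample

Take $N\simeq\gamma d^\beta$ with $0<\beta<1$. The transition in Theorem 4 occurs at
$$
m\asymp\frac1{p_N}\asymp\begin{cases}d^{\,1-\alpha(1-\beta)},&\alpha<1,\\ d^{\beta}\log d,&\alpha=1,\\ d^{\alpha\beta},&\alpha>1.\end{cases}
$$
For $\alpha\le1$, which includes the exponents near $0.94$ that Enoch and Dohmatob measure on text, this is fewer pairs than there are words in the vocabulary.

## 4 Concluding Remarks

Up to two dimensions, the random-features law (1) is the cost of not knowing which words are frequent. Theorem 4 describes how this cost falls as the designer sees text.

**Future directions.** Our lower bounds are worst-case over the transitions allowed by Assumption 1. Languages whose transition rows are nearly linearly dependent can gain more from learning. Theorem 4 fits the readout on the population, and it remains to treat an embedding and a readout fitted on one finite sample.

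# Appendix

## A Proof of Main Results

### A.1 Proof of Proposition 1

**Step 1: Leaving one word out.** Let $V$ be the column space of $\Omega$. With $\inf\emptyset=\infty$, put
$$
\mu_i(u)=\inf\Big\{\sum_{j\ne i}u_jf_j^2\ :\ f\in V,\ f_i=1\Big\}.
$$
This quantity does not depend on $u_i$ and is nondecreasing in every other weight. If $u_i>0$, then (with $0/0=0$)
$$
h_i(u)=\sup_{f\in V}\frac{u_if_i^2}{\sum_ju_jf_j^2}=\frac{u_i}{u_i+\mu_i(u)}. \tag{5}
$$
Also, $\sum_ih_i(u)=\operatorname{rank}P_u\le N$ for every $u$.

**Step 2: Convexity.** For $0<x<S$, differentiating in $\nu=\nu(x)$ gives
$$
-\frac{\partial B(u;x)}{\partial x}=\frac{\sum_iu_i^2/(u_i+\nu)^2}{\sum_iu_i/(u_i+\nu)^2}.
$$
This is the mean of the $u_i$ under weights proportional to $u_i/(u_i+\nu)^2$. Replacing $\nu$ by $\nu'>\nu$ multiplies these weights by $\big((u_i+\nu)/(u_i+\nu')\big)^2$, which increases with $u_i$. So the mean is nondecreasing in $\nu$, hence nonincreasing in $x$. Since $B(u;\cdot)$ is also continuous, nonincreasing and zero beyond $S$, it is convex on $[0,\infty)$.

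**Step 3: The exchange.** List the weights of tier $k$ as $u_{k,1}\ge u_{k,2}\ge\cdots$. Regard them as labeled items, and let $i_{k,a}$ be the random position of item $(k,a)$. Define two modifications of $U$:

- $U^{k,a}$ exchanges items $(k,1)$ and $(k,a)$.
- $U^\circ$ replaces the first item of every tier by zero.

At every position other than $i_{k,a}$ we have $U^\circ\le U^{k,a}\le U$. Therefore
$$
\mu_{i_{k,a}}(U^\circ)\le\mu_{i_{k,a}}(U^{k,a})\le\mu_{i_{k,a}}(U).
$$
The pair $(U^{k,a},i_{k,a})$ has the same law as $(U,i_{k,1})$. So, for every $a$, the middle term has the law of $\mu_k^*:=\mu_{i_{k,1}}(U)$.

Put $x_k=\sum_au_{k,a}/(u_{k,a}+\mu_k^*)$. The right-hand inequality and (5) give
$$
\mathbb E\,T(U,\Omega)\ge\sum_k\mathbb E\sum_au_{k,a}\Big(1-\frac{u_{k,a}}{u_{k,a}+\mu_k^*}\Big)=\sum_k\mathbb E\,B(u_{k,\cdot};x_k).
$$
The left-hand inequality and (5), with each term $a=1$ bounded by one, give
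$$
\sum_k\mathbb E\,x_k\le K+\mathbb E\sum_k\sum_{a\ge2}h_{i_{k,a}}(U^\circ)\le K+N.
$$
By Step 2 and Jensen's inequality,
$$
\mathbb E\,T(U,\Omega)\ge\sum_kB(u_{k,\cdot};\mathbb Ex_k)\ge B_{\mathcal P}(u;N+K).
$$
This proves (i). Taking $K=1$ gives the lower bound in (ii), since Gaussian rows are exchangeable.

**Step 4: Rotations.** For the upper bound, delete the zero weights. The cases $N=1$ and $N\ge d$ are then trivial, so assume $u>0$ and $2\le N<d$. Put
$$
\nu=\nu(N-1),\quad D=\operatorname{diag}(u),\quad \Lambda=D(D+\nu I)^{-1},\quad P=P_u,\quad Q=I-P,\quad \omega=\operatorname{tr}(\Lambda Q).
$$
Then $T=\operatorname{tr}(DQ)$, $\operatorname{tr}\Lambda=N-1$ and $(D+\nu I)^{-1}=(I-\Lambda)/\nu$. Also $\omega\ge\min_i\Lambda_{ii}>0$.

The subspace $V$ is uniform on the compact Grassmannian. For a smooth function $f$ of $V$, define
$$
\partial_{ij}f=\frac{d}{dt}\Big|_{t=0}f(e^{tE}V),\qquad E=\sqrt{u_iu_j}\,(e_ie_j^\top-e_je_i^\top).
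$$
Rotation invariance gives $\mathbb E\,\partial_{ij}f=0$. Under this flow, the subspace $D^{1/2}V$ moves by $e^{tZ^{ij}}$, where
$$
Z^{ij}=D^{1/2}ED^{-1/2}=u_ie_ie_j^\top-u_je_je_i^\top .
$$
The derivative of its projection is therefore $\partial_{ij}P=QZ^{ij}P+(QZ^{ij}P)^\top$.

**Step 5: Two derivatives.** Since $P_{ij}=-Q_{ij}$ for $i\ne j$,
$$
\partial_{ij}P_{ij}=u_iQ_{ii}P_{jj}-u_jQ_{jj}P_{ii}+(u_j-u_i)Q_{ij}^2 .
$$
Both sides vanish for $i=j$. Summing over $j$ and using $Q^2=Q$ gives
$$
\sum_j\partial_{ij}P_{ij}=(N-1)u_iQ_{ii}-TP_{ii}+(QDQ)_{ii}.
$$
Now divide by $u_i+\nu$ and sum over $i$. Since $\operatorname{tr}((I-\Lambda)P)=1+\omega$ and $\operatorname{tr}(QDQ)=T$, we get
$$
\sum_{i,j}\frac{\partial_{ij}P_{ij}}{u_i+\nu}=\Big(N-1-\frac T\nu\Big)\omega-\frac{\operatorname{tr}(\Lambda QDQ)}{\nu}.
$$

Next, set
$$
Z=\sum_{i,j}\frac{P_{ij}}{u_i+\nu}Z^{ij}=\Lambda P-DP(D+\nu I)^{-1}.
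$$
Writing $DP=D-DQ$ gives $ZP=DQ(D+\nu I)^{-1}P=-DQ\Lambda P/\nu$. Hence
$$
\sum_{i,j}\frac{P_{ij}\,\partial_{ij}\omega}{u_i+\nu}=-2\operatorname{tr}(\Lambda QZP)=\frac2\nu\,\|D^{1/2}Q\Lambda P\|_F^2 .
$$

**Step 6: An exact identity.** Insert the two formulas of Step 5 into
$$
\sum_{i,j}\frac{\mathbb E\,\partial_{ij}(P_{ij}/\omega)}{u_i+\nu}=0
$$
and multiply by $\nu$. The result is
$$
\mathbb E\,T=(N-1)\nu-\mathbb E\left[\frac{\operatorname{tr}(\Lambda QDQ)}{\omega}+\frac{2\|D^{1/2}Q\Lambda P\|_F^2}{\omega^2}\right]. \tag{6}
$$
Both terms in the bracket are nonnegative, and $(N-1)\nu=B(u;N-1)$. ∎

### A.2 Proof of Theorem 2

**Step 1: A formula for the regret.** This step follows Enoch and Dohmatob. Restrict to the $S$ observed first words. Let $D=\operatorname{diag}(\hat p)$ and $Q=I-P_{\hat p}$, and let $\hat\Pi$ be the empirical transition matrix. Least squares gives $R_n(\Omega)=\|QD^{1/2}\hat\Pi\|_F^2$.

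Given $X$, the rows of $\hat\Pi$ are independent, with means $\Pi_i$ and $\mathbb E\|\hat\Pi_i\|^2=A+(1-A)/(n\hat p_i)$. Thus
$$
\mathbb E[R_n\mid X,\Omega]=\operatorname{tr}\big(QD^{1/2}\Pi\Pi^\top D^{1/2}\big)+\frac{1-A}{n}\operatorname{tr}Q. \tag{7}
$$
Here $\operatorname{tr}Q\ge(S-N)_+$, with equality almost surely for Gaussian $\Omega$. For $n=\infty$, (7) holds with the true frequencies and without the last term.

We record two consequences.

**(a) A hard language.** Let
$$
\Pi^0=\sqrt{A_d}\,I+(1-\sqrt{A_d})\,\mathbf 1\mathbf 1^\top/d .
$$
Then $\Pi^0\Pi^{0\top}=A_dI+(1-A_d)\mathbf 1\mathbf 1^\top/d$ has diagonal entries $A$, so $\Pi^0$ satisfies Assumption 1. For $\Pi=\Pi^0$, the first term of (7) is at least $A_d\,T(\hat p,\Omega)$.

**(b) Random signs.** Multiply the rows of $\Omega$ by independent random signs. This conjugates $Q$ by the sign matrix. It preserves $T$ and makes the off-diagonal entries of $Q$ average to zero. The first term of (7) then averages to $A\,T(\hat p,\Omega)$, for every language. The Gaussian law is unchanged by this operation.

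**Step 2: The bounds.** The upper bound follows from (b) and Proposition 1(ii).

For the lower bound, take $\Pi=\Pi^0$ and a uniformly random $\sigma$. Then $\hat p$ is exchangeable and independent of $\Omega$. Condition on $\Omega$ and on the multiset of entries of $\hat p$, and apply (a) and Proposition 1(i) with $K=1$.

The boxed inequality follows because $v$ is nonincreasing and $A_d\le A$.

**Step 3: One extra column is not enough.** Take $p$ proportional to $u=(t,1,\dots,1)$ with $t>1$. By (b) and homogeneity, it suffices to compare values of $\mathbb E\,T(u,\Omega)$.

Suppose $\Omega$ has rank $M$ and the heavy word is $i$. Let $\eta$ be the $i$th diagonal entry of the projection onto $V$. Formula (5) at $t=1$ gives $\mu_i=1/\eta-1$. Since the leverage scores sum to $M$,
$$
T(u,\Omega)=d-M+\frac{(t-1)\mu_i}{t+\mu_i}\ \uparrow\ d-M+\mu_i\qquad(t\to\infty).
$$
For a unit-norm tight frame with $M=N$, we have $\eta=N/d$ for every $i$, so the limit is $(d-N)(N+1)/N$.

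For a Gaussian matrix with $M=N+1$, we have $\eta\sim\mathrm{Beta}\big(\frac{N+1}2,\frac{d-N-1}2\big)$. The expected limit is $(d-N-1)N/(N-1)$, which is infinite when $N=1$.

The second value exceeds the first when $d-N>N^2$. So any sufficiently large $t$ gives the required profile. ∎

### A.3 Proof of Corollary 3

**Step 1: Stability of the fixed point.** Fix $\psi<1$ and suppose $1\le x\le\psi d$. With $\theta_a=p_a/(p_a+\nu(x))$,
$$
\frac{d\log\nu}{d\log x}=-\frac{x}{\sum_a\theta_a(1-\theta_a)}.
$$
We show that this is bounded in terms of $\alpha$ and $\psi$. Let $\eta=(1-\psi)/(1+\psi)$ and $k=\#\{a:\theta_a>1-\eta\}$. Then $k\le x/(1-\eta)$, so $(1+\eta)k\le d$.

- If $k\le x/2$, the denominator is at least $\eta\sum_{a>k}\theta_a\ge\eta x/2$.
- If $k>x/2$, consider the indices $k<a\le\lceil(1+\eta)k\rceil$. There are at least $\eta x/2$ of them. Each has $a\le2k$, so $\theta_a\ge2^{-\alpha}(1-\eta)$, and each has $1-\theta_a\ge\eta$.

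This proves the bound. In particular, $B(p;N\pm1)=(1+O(1/N))B(p;N)$.

**Step 2: Sampling.** The function $T(u,\Omega)=\min_\Theta\sum_iu_i\|(\Omega\Theta)_i-e_i\|^2$ is concave in $u$. Hence $r^{\rm G}_n(N)\le A\,B(p;N-1)+v(N)$.

For the lower bound, fix a small $\varepsilon>0$ and let $t=\nu((1+\varepsilon)(N+1))$. Index the words by rank. As in Enoch and Dohmatob,
$$
\mathbb E\sum_a\Big|\frac{\hat p_a}{\hat p_a+t}-\frac{p_a}{p_a+t}\Big|\le\sum_a\frac{p_a}{p_a+t}\,\frac{\mathbb E|\hat p_a-p_a|}{p_a}\le\frac{(1+\varepsilon)(N+1)}{\sqrt{np_d}}=o(N).
$$
So with probability tending to one, $\sum_a\hat p_a/(\hat p_a+t)\ge N+1$, and then $B(\hat p;N+1)\ge(N+1)t$. By Step 1,
$$
b(N+1)\ge(1-O(\varepsilon)-o(1))\,B(p;N).
$$
Finally, $\mathbb E(d-S)\le de^{-np_d}=o(d-N)$, so $v(N)=(1+o(1))(1-A)(d-N)/n$. Theorem 2 completes the proof. ∎

### A.4 Proof of Theorem 4

Write $t_N=\sum_{a>N}p_a$. Since $(A-A_d)t_N\le t_N/d\le p_N$, the difference between $A$ and $A_d$ is negligible in (3). In Steps 1–4, assume $\tau<\infty$.

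**Step 1: The pilot counts.** Let $C_a$ be the number of pilot pairs whose first word has rank $a$. The vector $C$ is multinomial. It is a vector of independent $\mathrm{Poisson}(mp_a)$ variables conditioned on their sum being $m$, an event of probability at least $1/(e\sqrt{m+1})$.

We have $p_N\ge d^{-\alpha-1}$, so $\log(m+1)$ and $\log(1/p_N)$ are $O(\log d)=o(N)$. Consequently, any event of probability at most $e^{-\kappa N}$ in the Poisson model, with $\kappa>0$ fixed, has probability $o(p_N)$ in the true model.

In particular, Hoeffding's inequality shows that for every $c$ and all $0<s_1<s_2<\ell$,
$$
\frac1N\#\{a\in(s_1N,s_2N]:C_a=c\}\to\int_{s_1}^{s_2}w_c(s)\,ds\quad\text{in probability}. \tag{8}
$$

In both models, $\mathbb P(C_a\ge M)\le(mp_a)^M/M!$. So for an integer $M>1/\alpha$ and large $N$,
$$
\frac1N\,\mathbb E\,\#\{a:C_a\ge M\}\le\varepsilon_M:=\int_0^\infty\min\Big\{1,\frac{((\tau+1)s^{-\alpha})^M}{M!}\Big\}ds, \tag{9}
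$$
and $\varepsilon_M\to0$ as $M\to\infty$.

Let $\mathcal P$ group the ranks by their counts, and let $K$ be the number of tiers. Since $K\le M+\#\{a:C_a\ge M\}$ for every $M$, we have $\mathbb EK=o(N)$.

**Step 2: A lower bound for every rule.** Take $\Pi=\Pi^0$ and a uniformly random $\sigma$. Condition on the pilot pairs, on the rule's randomness, and on $C$. This fixes $\Omega$.

The likelihood of $\sigma$ is proportional to $\prod_ap_a^{C_a}$, since $\Pi^0$ does not depend on $\sigma$. It is therefore constant on the permutations compatible with $C$. These are the permutations that, for each $c$, send the words seen $c$ times to the ranks with $C_a=c$. So the frequencies are uniformly shuffled within tiers. By (a) and Proposition 1(i),
$$
r^*_{\infty,m}(N)\ge A_d\,\mathbb E\,B_{\mathcal P}(p;N+K).
$$

**Step 3: Passing to the limit.** Let
$$
\Delta_N=\frac{B_{\mathcal P}(p;N+K)-t_N}{Np_N}.
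$$
We show that $\liminf\mathbb E\Delta_N\ge\Psi(\tau)$. Take a subsequence realizing this liminf. Refine it so that, on a common probability space, $K/N\to0$ and (8) hold almost surely for all $c$ and all rational $s_1,s_2$. Fix such an outcome.

Write the minimizer in (2) as $(p_N\nu_c^{(N)})_c$, with arbitrary values for counts that do not occur. Then $\theta_a=1/(1+\nu^{(N)}_{C_a}(a/N)^\alpha)$ and
$$
\Delta_N=\frac1N\sum_{a\le N}\Big(\frac aN\Big)^{-\alpha}(1-\theta_a)-\frac1N\sum_{a>N}\Big(\frac aN\Big)^{-\alpha}\theta_a . \tag{10}
$$
Pass to a further subsequence that realizes $\liminf\Delta_N$ and along which $\nu_c^{(N)}\to\nu_c\in[0,\infty]$ for every $c$. Let $\theta(s)$ and $J$ belong to the design $(\nu_c)$.

The map $(\nu,s)\mapsto1/(1+\nu s^\alpha)$ is continuous on the compact set $[0,\infty]\times[s_1,s_2]$, and $\sum_cw_c=1$. Hence (8) implies, for every continuous $g$,
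$$
\frac1N\sum_{s_1N<a\le s_2N}g(a/N)\,\theta_a\to\int_{s_1}^{s_2}g\,\theta .
$$
Taking $g=1$ and using $\sum_a\theta_a\le N+K$ shows that the design is feasible.

Now take $s_1<1<s_2$. The terms $a\le s_1N$ of the first sum in (10) are nonnegative. The terms $a>s_2N$ of the second sum contribute at most $s_2^{-\alpha}\min\{1,\ell-s_2\}+o(1)$. Letting $s_1\downarrow0$ and $s_2\uparrow\ell$ gives $\liminf\Delta_N\ge J\ge\Psi(\tau)$.

Finally, (10) gives $\Delta_N\ge(N-\sum_a\theta_a)/N\ge-K/N$. Fatou's lemma, applied to $\Delta_N+K/N$, proves the claim.

**Step 4: A matching rule.** First let $\tau>0$. Then $s^{-\alpha}w_c(s)$ is bounded on $(0,1]$ for each $c$. Call the design with $\nu_c=\infty$ for $c<M$ and $\nu_c=0$ for $c\ge M$ the *threshold design* at $M$. It has finite $J$, and it is feasible for large $M$. So $\Psi(\tau)<\infty$.

*Preparing the design.* Take a feasible design with $J<\Psi(\tau)+\varepsilon$. If $\int\theta=1$, increase one finite $\nu_c$ slightly. This makes $\int\theta<1$ and, by dominated convergence, keeps $J<\Psi(\tau)+\varepsilon$.

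Next, reset $\nu_c=0$ for all $c\ge M$. This does not increase $J$, and it adds at most $\varepsilon_M$ to $\int\theta$. Choose $M>1/\alpha$ so large that $\int\theta<1$ still holds. Put
$$
x_c=\int_0^\ell\frac{w_c(s)}{1+\nu_cs^\alpha}\,ds\quad(c<M),\qquad x_M=\int_0^\ell\sum_{c\ge M}w_c(s)\,ds .
$$
Choose $\delta>0$ with $\sum_{c\le M}(x_c+2\delta)<1$, and let $N_c=\lceil N(x_c+\delta)\rceil+1$. For large $N$ we have $\sum_{c\le M}N_c\le N$.

*The rule.* The embedding is block diagonal.

- For each $c<M$, the words seen $c$ times share a Gaussian block with $N_c$ columns.
- Each word seen at least $M$ times gets its own coordinate, until $N_M$ coordinates are used. Any remaining such words get zero rows.

Finally, apply random signs. By (b), the expected regret is $A\,\mathbb E\,T$ for every language. The bias $T$ is the sum of the biases of the blocks.

*Its regret.* Put $\theta_a=1/(1+\nu_{C_a}(a/N)^\alpha)$. Let $G$ be the event that
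$$
\sum_{a:\ \min(C_a,M)=c}\theta_a\le N(x_c+\delta)\qquad\text{for all }c\le M.
$$
In the Poisson model, each of these sums has independent terms in $[0,1]$ and mean $N(x_c+o(1))$, by dominated convergence. When $\ell=\infty$, the dominating function on $s\ge1$ is a constant multiple of $w_c(s)/(1+\nu_cs^\alpha)$ for $c<M$, and is the integrand of (9) for $c=M$. Bernstein's inequality and Step 1 give $\mathbb P(G^c)=o(p_N)$.

On $G$, apply Proposition 1(ii) and definition (2) to each Gaussian block. The last block has zero bias. Off $G$, use $T\le1$. This gives
$$
\mathbb E\,T\le\mathbb E\sum_ap_a(1-\theta_a)+o(p_N).
$$
Subtract $t_N$ and divide by $Np_N$. Up to $o(1)$, the result is the expectation of the right-hand side of (10).

For $a/N\to s\in(0,\ell)$, the Poisson limit theorem gives $\mathbb E\theta_a\to\theta(s)$. The terms of the first sum are bounded, because
$$
(a/N)^{-\alpha}\,\mathbb E(1-\theta_a)\le(a/N)^{-\alpha}\,\mathbb E\frac{M}{C_a+1}\le\frac{M}{mp_N}.
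$$
Bounded convergence for the first sum and Fatou's lemma for the second bound the limsup by $J<\Psi(\tau)+\varepsilon$. With Steps 2 and 3, this proves (3) for $0<\tau<\infty$.

*The case $\tau=0$.* Here $\theta(s)=1/(1+\nu_0s^\alpha)$. The feasible values of $\nu_0$ form an interval $[\bar\nu,\infty]$ with $\bar\nu>0$, and $J$ is smallest at $\bar\nu$.

Take $\nu_0\in(\bar\nu,\infty)$, or $\nu_0=\infty$ if $\bar\nu=\infty$. Then $\sum_a\theta(a/N)\le N-1$ for large $N$, so Proposition 1(ii) gives
$$
r^{\rm G}_\infty(N)\le A\sum_ap_a\big(1-\theta(a/N)\big).
$$
The function $s^{-\alpha}(1-\theta(s))$ is decreasing, so the first sum in (10) is at most the corresponding integral. Fatou's lemma handles the second sum. Letting $\nu_0\downarrow\bar\nu$ bounds the limsup by $\Psi(0)$. With Steps 2 and 3, both $r^*_{\infty,m}$ and $r^{\rm G}_\infty$ have normalized limit $\Psi(0)$.

**Step 5: The strict inequalities in (4).** Let $0<\tau<\infty$. Every feasible design satisfies
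$$
J=\int_0^\ell|s^{-\alpha}-1|\,\big|\mathbf 1_{s\le1}-\theta(s)\big|\,ds+\Big(1-\int_0^\ell\theta\Big). \tag{11}
$$
We have
$$
\big|\mathbf 1_{s\le1}-\theta(s)\big|\ge w_0(s)\,\Big|\mathbf 1_{s\le1}-\frac1{1+\nu_0s^\alpha}\Big|.
$$
Insert this in (11) and integrate over a compact neighborhood of $1$. The result is a positive continuous function of $\nu_0\in[0,\infty]$. Hence $\Psi(\tau)>0$.

If $\bar\nu=\infty$, then $\Psi(0)=\int_0^1s^{-\alpha}ds$, and any feasible threshold design has smaller $J$.

If $\bar\nu<\infty$, start from the design $\nu_c\equiv\bar\nu$, which has $J=\Psi(0)$. Lowering $\nu_c$ raises $\int\theta$ and lowers $J$. The ratio of the two rates is the mean of $s^{-\alpha}$ under the density proportional to $w_c(s)s^\alpha/(1+\bar\nu s^\alpha)^2$. Since $w_1/w_0=\tau s^{-\alpha}$, this mean is strictly larger for $c=1$ than for $c=0$. So lowering $\nu_1$ and raising $\nu_0$, with $\int\theta$ fixed, decreases $J$.

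In both cases $\Psi(\tau)<\Psi(0)$.

**Step 6: Large $\tau$.** Let $\Phi$ be the standard normal distribution function, and note that $\int_0^\infty z\Phi(-z)\,dz=1/4$. Substitute $s_z^{-\alpha}=1+z/\sqrt\tau$ in (11). For bounded $z$, we have $|ds|=(1+o(1))\,dz/(\alpha\sqrt\tau)$.

*Lower bound.* Let $g(c)=1/(1+\nu_c)\in[0,1]$. Uniformly over designs and bounded $z$,
$$
\theta(s_z)=\mathbb E\,g\big(\mathrm{Poisson}(\tau+z\sqrt\tau)\big)+o(1).
$$
By the local limit theorem, for $z>0$ the total variation distance between $\mathrm{Poisson}(\tau\pm z\sqrt\tau)$ tends to $1-2\Phi(-z)$. Hence
$$
1-\theta(s_z)+\theta(s_{-z})\ge2\Phi(-z)-o(1).
$$
Integrating over $0<z\le z_0$ and letting $z_0\to\infty$ gives $\liminf\tau\Psi(\tau)\ge1/(2\alpha)$.

*Upper bound.* Let $\Gamma_k$ be a Gamma variable of shape $k$ and unit scale. The threshold design at $k$ has $\theta(s)=\mathbb P(\Gamma_k\le\tau s^{-\alpha})$. For $|k-\tau|\le\sqrt\tau$,
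$$
\int_0^\ell\theta=\mathbb E\min\{(\tau/\Gamma_k)^{1/\alpha},\ell\}=(\tau/k)^{1/\alpha}\big(1+O(1/\tau)\big).
$$
So there is $k=\tau+O(1)$ for which this integral is at least $1$ at threshold $k$ and at most $1$ at threshold $k+1$. Tune $\nu_k$ to make it exactly $1$. Then (11) gives
$$
J\le\int_0^1(s^{-\alpha}-1)\,\mathbb P(\Gamma_{k+1}>\tau s^{-\alpha})\,ds+\int_1^\infty(1-s^{-\alpha})\,\mathbb P(\Gamma_k\le\tau s^{-\alpha})\,ds .
$$
The range $s^{-\alpha}\le1/4$ contributes an exponentially small amount, since the probability there is at most $(e\tau s^{-\alpha}/k)^k$. Elsewhere the Jacobian is $O(\tau^{-1/2})$, and the fourth moment bounds both probabilities by $O(\min\{1,z^{-4}\})$. By the central limit theorem and dominated convergence, each integral is asymptotic to $1/(4\alpha\tau)$. This completes the proof of (4).

**Step 7: The case $\tau=\infty$ and the three regimes.** Leverage scores lie in $[0,1]$ and sum to at most $N$, so $T\ge t_N$ for every embedding. By (a), $r^*_{\infty,m}(N)\ge A_dt_N$.

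If $mp_N\to\infty$, a rule may discard all but $\lfloor\tau'/p_N\rfloor$ pairs, for any fixed $\tau'$. So the limsup in (3) is at most $\Psi(\tau')$, which tends to $0$ as $\tau'\to\infty$. This proves (3) for $\tau=\infty$.

Finally, let $\ell=\infty$. For $\alpha\le1$ we have $\bar\nu=\infty$, so $\Psi(0)=\int_0^1s^{-\alpha}ds$. For $\alpha>1$, the equation $\int\theta=1$ gives $\bar\nu=\big(\pi/(\alpha\sin(\pi/\alpha))\big)^\alpha$. Since $s^{-\alpha}(1-\theta)=\bar\nu\theta$, we get $\Psi(0)=\bar\nu-1/(\alpha-1)$.

Statements (i)–(iii) now follow from (3) and these standard estimates:

| Exponent | $t_N$ | $Np_N$ |
|---|---|---|
| $\alpha<1$ | $1-(1+o(1))(N/d)^{1-\alpha}$ | $\sim(1-\alpha)(N/d)^{1-\alpha}$ |
| $\alpha=1$ | $(\log(d/N)+o(1))/H_{d,1}$ | $1/H_{d,1}$ |
| $\alpha>1$ | $\sim N^{1-\alpha}/((\alpha-1)\zeta(\alpha))$ | $\sim N^{1-\alpha}/\zeta(\alpha)$ |

∎
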